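\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\U}{\mathsf{U}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Poi}{Poi}
\newcommand{\hyp}[2]{\par\medskip\noindent$\left(#1\right)$\ \begin{tabular}{|p{0.82\textwidth}}#2\end{tabular}\par\medskip}

\title{Derivation of the time elapsed neural model\\ from a deterministic network of coincidence detectors}
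\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The time elapsed equation of Pakdaman, Perthame and Salort was motivated by networks of deterministic integrate-and-fire neurons, but its known derivations start from neurons that already fire at random. We derive it from a recurrent leaky integrate-and-fire network with no noise and no external input, whose connections and transmission delays are drawn once and for all. The neurons have an absolute refractory period and act as coincidence detectors: each has about $K$ synapses, needs $k\geq2$ almost simultaneous pulses to fire, and has a membrane time constant $\eps$ with $K^k\eps^{k-1}$ fixed. Let $K$ and the number of neurons tend to infinity, in any ratio, from initial inter-spike intervals that are not concentrated at scale $\eps$. We prove that all but a vanishing fraction of the neurons then obey exactly the thinning equation of an age dependent Hawkes network, over polynomially long times. For independent initial spike trains and sufficiently regular firing rates, this gives the time elapsed equation and propagation of chaos. For suitable parameters, a network with a constant threshold sustains irregular activity over polynomially long times.
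\end{abstract}

\section*{Introduction}

Spike trains recorded in the cortex look random, and they are commonly modelled by point processes. The mechanism that produces a spike, however, is a threshold on the membrane voltage. A classical explanation is that the network generates its own noise. In the balanced scenario \cite{vVS,Bru}, the voltage is driven by the fluctuations of many small inputs. In the coincidence detection scenario \cite{Abe,SK}, a neuron fires when a few strong inputs happen to arrive together. Irregular activity in deterministic networks has been widely studied by simulations, mean-field calculations and stability analysis; see for instance \cite{JMT}, \cite{Gew} for networks with a few strong synapses, and \cite{OS,Izh} for distributed delays.

At the macroscopic level, Pakdaman, Perthame and Salort \cite{PPS1,PPS2} describe a population by an equation, called (PPS), for the time elapsed since the last spike. Their motivation is a randomly connected network of deterministic integrate-and-fire (IF) neurons \cite{PPCV}. Chevallier, C\'aceres, Doumic and Reynaud-Bouret \cite{CCDR} reviewed this heuristic origin and showed that the firing rate in (PPS) should be read as a hazard rate. They related the equation to point processes through Ogata's thinning \cite{Oga}, and asked whether its interaction term can be obtained from interacting Hawkes processes. Positive answers were given by Qui\~ninao \cite{Qui} and Chevallier \cite{Che}, the latter extending \cite{DFH}, and were generalized in \cite{RDL,Sch}.

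In all these derivations, each neuron is supplied with its own Poisson noise, and the hazard rate is part of the microscopic model. The first step of the original heuristic, from a deterministic threshold to a hazard rate, has to our knowledge not been proved for a recurrent network. It would follow if the inputs of a neuron could be treated as Poisson. But these inputs are the outputs of the other neurons, and they always travel through the same synapses with the same delays. Such networks can replay precise firing patterns \cite{Izh}, and in related discrete time models the asymptotic dynamics is generically periodic \cite{Ces}.

The purpose of the present article is to prove this step in the coincidence detection regime. We consider $n$ leaky IF neurons with an absolute refractory period and about $K$ synapses each. The delays have a Lipschitz density and are bounded away from $0$ and $\infty$. At least $k\geq 2$ pulses are needed to fire, and the membrane time constant $\eps$ is such that $K^k\eps^{k-1}$ is fixed. Provided that the initial inter-spike intervals are not concentrated at scale $\eps$, we construct independent Poisson processes from which most spike trains are obtained exactly by thinning, with an explicit hazard rate, over polynomially long times. No relation between $n$ and $K$ is required, so the graph need not look locally like a tree. The interaction kernel of (PPS) turns out to be the density of the delays.

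The scaling is the analogue of the Boltzmann--Grad limit in kinetic theory \cite{Lan,DHM}, a repeated coincidence playing the role of a recollision. We borrow from the work of Lutsko and T\'oth on the Lorentz gas \cite{LT} the idea of exploring a frozen environment progressively while coupling the motion with its random limit. Here all the neurons explore together, and each one creates the input of the others. Our main device is to reveal the times of the coincidences while keeping hidden the synapses that caused them.

Section \ref{sec:model} introduces the network and (PPS). Section \ref{sec:pp} contains the main theorem. In Section \ref{sec:pde} we deduce, under regularity assumptions on the rate, the convergence to (PPS), a version for repeated trials on one fixed network, and a long time statement. Two applications are given in Section \ref{sec:ex}. The proofs are gathered in two appendices.

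\section{Networks without noise and (PPS) equation}\label{sec:model}

\subsection{The network}

We fix an integer $k\geq2$, a refractory period $\tau>0$ and a number $\theta_0\in(k-1,k)$. A \emph{spike train} is a subset $N$ of $\R$ whose points are more than $\tau$ apart. Its age $S_t$ is the time elapsed since its last point in $(-\infty,t]$, and its predictable age $S_{t-}$ is the time elapsed since its last point in $(-\infty,t)$. We also fix a delay density $h$ and a threshold $\Theta$, and assume throughout:

\hyp{\mathcal A_h}{$h$ is a Lipschitz probability density on $\R$ which vanishes outside $[2,\bar d]$, for some $\bar d\geq\tau$.}
\hyp{\mathcal A_\Theta}{$\Theta:\R_+\times[0,\bar x]\to[\theta_0,+\infty]$ is Borel, where $\bar x=(1+\bar d/\tau)\|h\|_\infty$, and $\Theta(s,x)=+\infty$ for $s\leq\tau$.}

\noindent The value $2$ of the minimal delay only fixes the unit of time.

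A \emph{synapse} is a pair $e=(j,r)$ made of a presynaptic neuron $j\in\{1,\dots,n\}$ and a delay $r$. Let $\pi$ be the law under which $j$ is uniform and $r$ is independent with density $h$. The synapses received by neuron $i$ form a Poisson process $\Xi^i$ of intensity $K\pi$, independently for $i=1,\dots,n$. Multiple contacts and self-connections are allowed. The family $\Xi=(\Xi^i)_i$ does not change with time.

Let $N^j$ be the spike train of neuron $j$. A synapse $(j,r)\in\Xi^i$ delivers a \emph{pulse} to neuron $i$ at time $v+r$ for each $v\in N^j$. The voltage starts from $0$, jumps by $1$ at each pulse, decays with time constant $\eps$, and is reset to $0$ after each spike. Thus
\begin{equation}\label{eq:V}
V^i(t)=\sum_a e^{-(t-a)/\eps},
\end{equation}
where $a$ runs over the pulses received up to time $t$ included and since the last reset. Neuron $i$ fires at time $t$ if and only if it receives a pulse at time $t$ and
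\begin{equation}\label{eq:rule}
V^i(t)\geq\Theta\big(S^i_{t-},X_n(t)\big),\qquad\text{where}\quad X_n(t)=\frac1n\sum_{j=1}^n\sum_{v\in N^j}h(t-v)\leq\bar x .
\end{equation}
Since delays are at least $2$, these rules determine the spike trains step by step, once $\Xi$ and the spikes before time $0$ are given.

The basic case is a constant threshold for $s>\tau$. One then has an ordinary leaky IF network with instantaneous synapses, and $X_n$ does not enter the dynamics. A dependence on $s$ models relative refractoriness, and a dependence on $x$ models an additional slow current proportional to the population activity, as in \cite[Section 1]{CCDR}.

\subsection{The coincidence scaling}

We fix $\gamma>0$ and let $K\to\infty$ with
\begin{equation}\label{eq:scaling}
K^k\eps^{k-1}=\gamma .
\end{equation}
The mean number of pulses per membrane time constant is then of order $K\eps=(\gamma/K)^{1/(k-1)}\to0$, while $k$ pulses come together at a rate of order one. For $\theta>k-1$, let
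\[
G(\theta)=\frac1{(k-1)!}\,\mathrm{Leb}\Big\{(r_2,\dots,r_k)\in\R_+^{k-1}:\ 1+e^{-r_2}+\dots+e^{-r_k}\geq\theta\Big\}.
\]
On this set, each $e^{-r_l}$ is at least $\theta-k+1$. Taking the $e^{-r_l}$ as variables, one sees that $G$ is locally Lipschitz on $(k-1,\infty)$. It is strictly decreasing on $(k-1,k]$ and vanishes on $[k,+\infty]$. For $k=2$, $G(\theta)=-\log(\theta-1)$ on $(1,2]$.

If pulses arrived as a Poisson process of rate $Kx$, a neuron of age $s$ would fire, to leading order, at rate
\begin{equation}\label{eq:p}
p(s,x)=\gamma\,x^k\,G\big(\Theta(s,x)\big).
\end{equation}
This function is bounded by $\bar p=\gamma\bar x^kG(\theta_0)$. We shall show that it is the right hazard rate for the recurrent network.

\subsection{The time elapsed equation}

The equation for the age distribution $u(t,\dd s)$ and the activity $m(t)$ reads
\[
(\mathrm{PPS})\qquad
\begin{cases}
\partial_tu+\partial_su+p(s,X(t))\,u=0,\qquad u(0,\cdot)=u^{in},\\[2pt]
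u(t,0)=m(t):=\int p(s,X(t))\,u(t,\dd s),\\[2pt]
X(t)=\int_0^th(t-v)m(v)\,\dd v+\int h(t-v)\,\nu^{in}(\dd v),
\end{cases}
\]
where the measure $\nu^{in}$ is the activity on $(-\bar d,0]$.

We call \emph{state} of a spike train $N$ at time $t$ the pair of measures $\big(\delta_{S_t},\sum_{v\in N\cap(t-\bar d,t]}\delta_{v-t}\big)$. Let $\mathcal S$ be the set of expected states at time $0$ of non-empty random spike trains in $(-\infty,0]$. We equip it with
\[
\dist\big((u,\nu),(u',\nu')\big)=\sup_J|u(J)-u'(J)|+\sup_J|\nu(J)-\nu'(J)|,
\]
where $J$ runs over all intervals. The average of the states of the $n$ neurons at time $t$ is denoted by $\U_n(t)\in\mathcal S$.

Given $\U^{in}=(u^{in},\nu^{in})\in\mathcal S$, take a random spike train with this expected state. Extend it to a point process $\bar N$ with intensity
\begin{equation}\label{eq:limit}
p\big(\bar S_{t-},X(t)\big)\ \text{ on }(0,\infty),\qquad X(t)=\E\sum_{v\in\bar N}h(t-v).
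\end{equation}
Because $h$ vanishes on $[0,2]$, this defines $X$ and the law of $\bar N$ uniquely, one unit interval after the other. By \cite[Section 4.1]{CCDR}, the law of the age of $\bar N$ is a weak solution of (PPS), and this is the solution that we consider. We write $\Phi_t\U^{in}$ for the expected state of $\bar N$ at time $t$.

\section{From the network to point processes}\label{sec:pp}

\subsection{Trials and autocorrelograms}

We want to allow several trials on the same network. It is convenient to place them one after the other on the time axis. For an integer $q$, let $I_q=(q,q+1]$.

\begin{defn}[Protocol]
A protocol of length $T$ is a set $\cQ$ of $T$ non-negative integers, together with deterministic spike trains $N^1_-,\dots,N^n_-$. Each $N^i_-$ has a point in $(-\infty,0]$ and no point in $(q,q+1+\tau]$ for $q\in\cQ$. The network follows \eqref{eq:V}--\eqref{eq:rule} on $\cT=\bigcup_{q\in\cQ}I_q$, and the voltages start from $0$ in each connected component of $\cT$. Outside $\cT$, the train $N^i$ is imposed to be $N^i_-$, and arriving pulses are discarded.
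\end{defn}

A single trial corresponds to $\cT=(0,T]$, the $N_-^i$ being the initial condition. Only the spikes in $\cT^-=\bigcup_{q\in\cQ}[q-\bar d,q+1]$ produce pulses in $\cT$.

Some restriction on the imposed spikes is to be expected. If all neurons fire twice with the same interval, then synapses whose first pulses coincide also have coinciding second pulses. The following quantity measures this effect.

\begin{defn}[Autocorrelogram]
The autocorrelogram of finite sets $\xi^1,\dots,\xi^n\subset\R$ and its norm at scale $\eps$ are
\[
\Delta=\frac1n\sum_{j=1}^n\ \sum_{v,v'\in\xi^j,\ v\neq v'}\delta_{v'-v},
\qquad
\|\Delta\|_\eps^2=\sum_{l\in\mathbb Z}\Delta\big([l\eps,(l+1)\eps)\big)^2 .
\]
\end{defn}

Let $\Delta_-$ be the autocorrelogram of the sets $N^j_-\cap\cT^-$. Our small parameter is
\begin{equation}\label{eq:beta}
\beta=K\eps+\frac1n+\|\Delta_-\|_\eps^2 .
\end{equation}
For a single trial, $\Delta_-=0$ when each neuron has at most one spike in $[-\bar d,0]$. This includes the case where all neurons fire once, together, at time $0$.

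\subsection{Emergence of Ogata's thinning}

We can now state the main result. It requires no regularity of $\Theta$.

\begin{thm}\label{thm:main}
Assume $(\mathcal A_h)$, $(\mathcal A_\Theta)$ and \eqref{eq:scaling}. There is a constant $C$, depending only on $k,\gamma,h,\bar d,\tau,\theta_0$, such that the following holds for all $n$, $K$ and every protocol of length $T$. On an extension of the probability space, there are independent Poisson processes $\Pi^1,\dots,\Pi^n$ of intensity $1$ on $\cT\times\R_+$ and a filtration $(\cG_q)_{q\in\mathbb N}$ with these two properties.
\begin{enumerate}
\item[(i)] The $N^i$ and $\Pi^i$ up to time $q$ are $\cG_q$-measurable, and the family of the $\Pi^i$ after time $q$ is independent of $\cG_q$.
\item[(ii)] Let $B$ be the set of neurons $i$ for which the identity
\begin{equation}\label{eq:thin}
N^i(\dd t)=\int_{y=0}^{p(S^i_{t-},X_n(t))}\Pi^i(\dd t,\dd y)
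\end{equation}
fails somewhere on $\cT$. Then $\P(i\in B)\leq C\,T^5\beta^{1/4}$ for every $i$.
\end{enumerate}
\end{thm}

When it is imposed on all neurons, \eqref{eq:thin} is the equation that defines the mean-field age dependent Hawkes process of \cite{Che}. The theorem says that the deterministic network solves it, apart from a vanishing fraction of neurons, as long as $T\ll\beta^{-1/20}$. The exponents have not been optimized. Note that the pulses in \eqref{eq:V} have size $1$. The average $X_n$ appears in \eqref{eq:thin} even when it is absent from \eqref{eq:rule}.

The proof is in Appendix \ref{app:main}, and its idea is as follows. Whenever $k$ pulses reach a neuron almost together, we record their arrival times. These times are enough to decide whether the neuron fires. We do not look at which neurons sent the pulses. Given the records, the synapse sets $\Xi^i$ remain independent and have an explicit law. The synapses that have not been used yet are almost Poisson, and they produce the rate \eqref{eq:p}. When a synapse is used twice, we give up on the neuron and reveal all its synapses.

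The danger is that abandoned neurons fire in a correlated way and spoil the others. But the presynaptic neuron of a used synapse is still random. Two used synapses therefore coincide again with a probability governed by the \emph{square} of the norm of the autocorrelogram. A fraction $b$ of abandoned neurons contributes only $b^2$ to this probability, up to powers of $T$ and logarithms. This quadratic feedback is what prevents the errors from growing exponentially.

\section{From the network to PDE}\label{sec:pde}

From now on $\cT=(0,T]$, with $T$ an integer. We use one of two assumptions on the rate \eqref{eq:p}, for some constant $C_p$.

\hyp{\mathcal A_p^{Lip}}{$|p(s,x)-p(s,x')|\leq C_p|x-x'|$ for all $s,x,x'$.}
\hyp{\mathcal A_p^{mon}}{$p$ is non-decreasing in $s$, and $\int|p(s,x)-p(s,x')|\varphi(s)\,\dd s\leq C_p(1+\|\varphi\|_\infty)|x-x'|$ for all $x,x'$ and every probability density $\varphi$.}

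\noindent The first one holds when $\Theta$ is Lipschitz in $x$, uniformly in $s>\tau$. The second one allows a jump at an age that depends on $x$.

\subsection{Bounded time intervals}

We take the following initial condition.

\hyp{\mathcal A_{in}}{The $N^i_-$ are i.i.d.\ non-empty spike trains in $(-\infty,0]$, independent of $\Xi$, with expected state $\U^{in}$. The measure $\E\Delta_-$ has a density bounded by $M$.}

\noindent We set $\beta_M=K\eps+1/n+M\eps$. The choice $N^i_-=\{0\}$ is allowed, with $M=0$.

\begin{thm}\label{thm:pps}
In the setting of Theorem \ref{thm:main}, assume $(\mathcal A_{in})$. Assume also either $(\mathcal A_p^{Lip})$, or $(\mathcal A_p^{mon})$ and that $u^{in}$ has a bounded density. Then
\[
\sup_{t\leq T}\E\dist\big(\U_n(t),\Phi_t\U^{in}\big)\leq C\beta_M^{1/4}.
\]
For $n_0\leq n$, the law of $(N^1,\dots,N^{n_0})$ on $(-\infty,T]$ is within total variation distance $Cn_0\beta_M^{1/4}$ of the law of $n_0$ independent copies $\bar N^1,\dots,\bar N^{n_0}$ of the process \eqref{eq:limit} whose past is distributed as $N^1_-$. The constant depends on $T$, $C_p$ and the fixed data of Theorem \ref{thm:main}. It depends on the initial law only in the second case, through $\|u^{in}\|_\infty$.
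\end{thm}

In particular, a statistical test based on a fixed number of neurons and a fixed duration cannot asymptotically distinguish this IF network from the point process model \eqref{eq:limit}.

\subsection{One network, several trials}

The law of $N^1$ in Theorem \ref{thm:pps} involves an average over the synapses. In an experiment the synapses are fixed, and the same neurons are recorded repeatedly. The limit is the same in that situation.

\begin{cor}\label{cor:quenched}
In Theorem \ref{thm:pps}, assume $(\mathcal A_p^{Lip})$ and that the mean measure of $N^1_-$ on $[-\bar d,0]$ also has a density bounded by $M$. For every measurable function $F$ of $n_0$ spike trains on $(-\infty,T]$ with $|F|\leq1$,
\[
\E\Big[\Big(\E\big[F(N^1,\dots,N^{n_0})\,\big|\,\Xi\big]-\E F(\bar N^1,\dots,\bar N^{n_0})\Big)^2\Big]\leq Cn_0\beta_M^{1/4}.
\]
\end{cor}

For example, let each neuron fire once, at an independent uniform time in $[-1/K,0]$. Then $M=K$ and $\beta_M\to0$ as $n,K\to\infty$. A vanishing jitter on the initial spikes is thus enough to produce, in a typical fixed network, the full trial-to-trial variability of \eqref{eq:limit}.

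\subsection{Long times}

A set $\mathcal K\subset\mathcal S$ is said to \emph{attract its $\rho_0$-neighbourhood} if
\[
\sup\big\{\dist(\Phi_t\U,\mathcal K):\ \U\in\mathcal S,\ \dist(\U,\mathcal K)\leq\rho_0\big\}\longrightarrow0\qquad\text{as }t\to\infty .
\]
One may think of a stable steady state or a stable periodic orbit of (PPS).

\begin{thm}\label{thm:long}
In the setting of Theorem \ref{thm:main}, assume $(\mathcal A_p^{Lip})$, and let $\mathcal K$ attract its $\rho_0$-neighbourhood. For each $\rho\in(0,\rho_0]$ there are $T_0$ and $C$ with the following property. For all $n,K,T$ and all deterministic initial spike trains with $\dist(\U_n(0),\mathcal K)\leq\rho_0$,
\[
\P\big(\dist(\U_n(t),\mathcal K)\leq\rho\ \text{ for all integers }t\in[T_0,T]\big)\geq1-C\,T^6\beta^{1/4}.
\]
\end{thm}

The results of this section and of the next one are proved in Appendix \ref{app:pde}.

\section{Application to two examples}\label{sec:ex}

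\subsection{Constant threshold and self-sustained irregular activity}

Let $\Theta(s,x)=\theta\in(k-1,k)$ for $s>\tau$, so that $p(s,x)=\gamma G(\theta)x^k\1_{s>\tau}$. Given $c>0$, choose
\begin{equation}\label{eq:param}
\lambda_*=\frac c\tau,\qquad m_*=\frac{c}{(1+c)\tau},\qquad\gamma=\frac{\lambda_*}{m_*^k\,G(\theta)} .
\end{equation}
Consider the stationary renewal process whose intervals are $\tau$ plus an exponential variable of parameter $\lambda_*$. It has mean rate $m_*$, so its expected state $\U_*$ is a steady state of (PPS).

\begin{prop}\label{prop:AI}
Fix $k$, $h$, $\theta$ and $c>k-1$. For every sufficiently small $\tau$, with the choice \eqref{eq:param}, the set $\{\U_*\}$ attracts one of its neighbourhoods. Start the network from independent copies of the above renewal process, let $n,K\to\infty$ under \eqref{eq:scaling}, and let $T=\lfloor(K\eps+1/n)^{-1/25}\rfloor$. Then
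\[
\sup_{0\leq t\leq T}|X_n(t)-m_*|\longrightarrow0\quad\text{in probability}.
\]
Moreover, with probability tending to one, any given neuron satisfies \eqref{eq:thin} on the whole of $(0,T]$, with rate $\lambda_*(X_n(t)/m_*)^k\1_{S^i_{t-}>\tau}$.
\end{prop}

This purely excitatory network has identical weights, a fixed threshold and no input. It nevertheless remains active for a polynomially long time, and its neurons fire like Poisson processes with a dead time.

\subsection{Prescribed firing rates}

The rate \eqref{eq:p} vanishes at $x=0$, as it must: a silent network stays silent. Away from $x=0$, its form is not a restriction, since the threshold can be chosen freely.

\begin{prop}\label{prop:any}
Let $p_0\geq0$ be a bounded Borel rate which vanishes for $s\leq\tau$. Assume that $p_0$ and a fixed initial law satisfy the assumptions of Theorem \ref{thm:pps}, and that the corresponding solution of (PPS) has $X>0$ on $[0,T]$. Then there are $\gamma$ and $\Theta$ for which the conclusions of Theorem \ref{thm:pps} hold with this solution as the limit.
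\end{prop}

This covers rates $p_0(s,x)=\1_{s>\sigma(x)}$ of the type studied in \cite{PPS1,PPS2}, with $\sigma\geq\tau$ Lipschitz. It also covers the refractory Hawkes rates $\phi(x)\1_{s>\tau}$, with $\phi\geq0$ Lipschitz.

\section*{Conclusion}

In the coincidence scaling, the three descriptions compared in \cite{CCDR} are successive limits of one another. The deterministic IF network gives an age dependent Hawkes process, which gives (PPS). The hazard rate comes from the volume $G$ of the set of pulse timings that reach the threshold, and the synaptic integration term $X$ comes from the dispersion of the delays.

Two questions remain open. The first one is the true time of validity. Our argument abandons a neuron as soon as it reuses a synapse, and says nothing about later times, when patterns may be replayed. The second one concerns the balanced regime. There $K\eps$ is large and every synapse is constantly in use, so the present exploration does not apply.

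\appendix

\section{Proofs linked with the thinning representation}\label{app:main}

In this appendix, $C$ depends only on the fixed data of Theorem \ref{thm:main}. We may assume that $T^5\beta^{1/4}\leq1$ and that $\beta$ is smaller than any given constant. Otherwise the bound is trivial, and any $\Pi^i$ independent of $\Xi$ will do. By \eqref{eq:scaling}, $\eps=(K\eps)^k/\gamma\leq C\beta^2$. We set
\[
L=\log(1/\beta),\qquad\ell=L\eps ,
\]
and assume $2\ell<\min(\tau,1)$. We write $X$ for $X_n$, $|\Lambda|$ for the mass of a measure $\Lambda$, and $\Poi_\Lambda$ for the law of a Poisson process of intensity $\Lambda$.

We use three standard facts on a Poisson process $\omega$ with finite intensity $\Lambda$; see \cite[Chapters 4, 19 and 20]{LP}.
\begin{itemize}
\item \emph{Mecke formula.} For $F\geq0$, the expected sum of $F(e_1,\dots,e_l,\omega)$ over ordered $l$-tuples of distinct points of $\omega$ is $\int\E F(e_1,\dots,e_l,\omega+\sum_i\delta_{e_i})\,\Lambda^{\otimes l}(\dd e)$.
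\item \emph{Perturbation formula.} If $\omega_\lambda$ has intensity $\lambda\Lambda$ and $F$ is bounded, then $\frac{\dd}{\dd\lambda}\E F(\omega_\lambda)=\int\E[F(\omega_\lambda+\delta_e)-F(\omega_\lambda)]\,\Lambda(\dd e)$.
\item \emph{Harris inequality.} Events that are preserved by the removal of points are positively correlated.
\end{itemize}

\subsection{Meetings and planted synapses}

Until Section \ref{sec:explo}, the spike trains $N^j$ that send the pulses are arbitrary and deterministic. The estimates hold for \emph{every} such family. This is what will allow us to apply them to spike trains produced by the network.

The refractory period implies that $X$ is bounded and Lipschitz, with constants at most $C$, and that each train has at most $CT$ points in $\cT^-$. The function $X$ and the pulses up to time $q+2$ depend only on the spikes up to time $q$. We denote by $\Delta_q$ the autocorrelogram of the sets $N^j\cap\cT^-\cap(-\infty,q]$. It is symmetric, and gives mass at most $CT$ to any interval of length $3$.

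The pulses of a synapse $e=(j,r)$ arrive at the times $A(e)=(N^j+r)\cap\cT$. For $F\geq0$,
\begin{equation}\label{eq:campbell}
\int\pi(\dd e)\sum_{a\in A(e)}F(e,a)=\int_\cT X(a)\,\dd a\int\pi_a(\dd e)F(e,a),
\end{equation}
where, for $X(a)>0$,
\[
\pi_a=\frac1{nX(a)}\sum_{j=1}^n\sum_{v\in N^j}h(a-v)\,\delta_{(j,a-v)} .
\]
A synapse with law $\pi_a$ is said to be \emph{planted} at $a$. It has a pulse at time $a$, its planted pulse. Its other pulses are its \emph{echoes}. If $a\in\cT$ and $a\leq q+2$, the formula for $\pi_a$ gives, for every Borel set $J$,
\begin{equation}\label{eq:echo}
\E\,\#\{\text{echoes in }(a+J)\cap(-\infty,q+2]\}\leq\frac{\|h\|_\infty}{X(a)}\,\Delta_q(J).
\end{equation}

Consider a finite configuration of synapses, counted with multiplicity. A \emph{meeting} is a set of $k$ pulses whose times have diameter less than $\ell$. These pulses come from $k$ distinct synapses, since $\ell<\tau$. The \emph{label} of the meeting is the vector $z=(a_1\geq\dots\geq a_k)$ of their times, and its \emph{date} is $t(z)=a_1$. The configuration is \emph{clean at time $q$} if no synapse takes part in two distinct meetings dated at most $q$.

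For $q\in\cQ$, define on $\mathcal Z_q=\{z:\ a_1\in I_q,\ a_1\geq\dots\geq a_k>a_1-\ell\}$ the measures
\[
\Lambda_q(\dd z)=K^k\prod_{l=1}^kX(a_l)\1_\cT(a_l)\,\dd a_l,
\qquad
\widetilde\Lambda_q(\dd z)=K^kX(a_1)^k\prod_{l=1}^k\dd a_l .
\]
By \eqref{eq:campbell}, $\Lambda_q$ is the mean measure of the labels dated in $I_q$ for a Poisson configuration of intensity $K\pi$. Under $\widetilde\Lambda_q$, the dates have density $\gamma L^{k-1}X(t)^k/(k-1)!$.

A label is \emph{admissible} if $a_l\in\cT$ and $X(a_l)\geq X(a_1)/2>0$ for all $l$. A label of $\mathcal Z_q$ which is not admissible has $a_1\leq q+\ell$ or $X(a_1)\leq C\ell$. Using again that $X$ is Lipschitz, we get
\begin{equation}\label{eq:tilde}
\int|\dd\Lambda_q-\dd\widetilde\Lambda_q|+\widetilde\Lambda_q(\text{not admissible})\leq CL^{k-1}\ell\leq C\beta .
\end{equation}

Let $R$ be a finite set of labels, all of whose coordinates lie in $\cT\cap\{X>0\}$. Under $\mathbf P_R$, a configuration consists of one synapse planted at each coordinate of each label of $R$, and of a Poisson process of intensity $K\pi$, all independent. Each label of $R$ is then the label of a planted meeting. If all dates in $R$ are at most $q$, let $\mathcal C_q$ be the event that there is no other meeting dated at most $q$. We set
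\[
Z_q(R)=\mathbf P_R(\mathcal C_q),\qquad\mathbf Q_{q,R}=\mathbf P_R(\,\cdot\mid\mathcal C_q).
\]
We view $\mathbf Q_{q,R}$ as a law on configurations, forgetting which synapses were planted. The next lemma shows that these laws are preserved when new meetings are observed.

\begin{lem}\label{lem:update}
Let $q\in\cQ$ and $Z_q(R)>0$, and let $\omega$ have law $\mathbf Q_{q,R}$. If $\omega$ is clean at time $q+1$, let $O$ be the set of labels of its meetings dated in $I_q$. Otherwise let $O=\dagger$. On $\{O\neq\dagger\}$, the law of $O$ has density
\[
f(o)=e^{|\Lambda_q|}\,\frac{Z_{q+1}(R\cup o)}{Z_q(R)}
\]
with respect to $\Poi_{\Lambda_q}$, and the conditional law of $\omega$ given $O$ is $\mathbf Q_{q+1,R\cup O}$.
\end{lem}

\begin{proof}
We work under $\mathbf P_R$. Every planted synapse is already in a meeting dated at most $q$. Hence the event $\mathcal C_q\cap\{O\neq\dagger,\ \#O=l\}$ occurs if and only if there are $l$ meetings dated in $I_q$, made of $kl$ distinct Poisson synapses, which together with the planted meetings are the only ones dated at most $q+1$. These $l$ meetings are unique up to their order. Within each of them the pulse times are a.s.\ distinct, so its synapses can be listed by decreasing pulse time.

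Write the indicator of this event as $1/l!$ times a sum over $kl$-tuples of distinct Poisson synapses and over one pulse of each. The Mecke formula and \eqref{eq:campbell} turn these synapses into planted ones. For $F\geq0$ this gives
\[
\mathbf E_R\big[F(\omega,O)\1_{\mathcal C_q}\1_{O\neq\dagger}\big]
=\sum_{l\geq0}\frac1{l!}\int\mathbf E_{R\cup o}\big[F(\omega,o)\1_{\mathcal C_{q+1}}\big]\,\Lambda_q(\dd z_1)\cdots\Lambda_q(\dd z_l),
\]
where $o=\{z_1,\dots,z_l\}$. Dividing by $Z_q(R)$ proves both claims.
\end{proof}

\subsection{New meetings are almost Poisson}

For a finite set $R$ of labels, let
\[
W(R)=\sum_{z\in R}\frac1{X(t(z))},\qquad
\Gamma(R)=\sum_{\{z,z'\}\subset R}\frac{(\Delta_{q'}+\delta_0)\big([t-t'-2\ell,\,t-t'+2\ell]\big)}{X(t)X(t')} .
\]
In the second sum $z\neq z'$, their dates are $t\geq t'$, and $q'$ is the integer such that $t\in I_{q'}$. Note that $\#R\leq\bar xW(R)$. The use of the Harris inequality below is the classical one from the theory of random graphs \cite[Section 2.2]{JLR}.

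\begin{lem}\label{lem:lower}
In Lemma \ref{lem:update}, if all labels of $R'=R\cup o$ are admissible, then
\[
1-f(o)\leq C\Big(TL\beta\,W(R')+L\|\Delta_q\|_\eps^2\,W(R')^2+\Gamma(R')\Big).
\]
\end{lem}

\begin{proof}
We work under $\mathbf P_{R'}$ and consider only the pulses up to time $q+1$. Introduce the events
\begin{itemize}
\item $E_0$: the only meetings between planted synapses are the planted meetings;
\item $E_1$: there is no meeting of Poisson synapses dated at most $q$;
\item $E_2$: there is no meeting of Poisson synapses dated in $I_q$;
\item $E_3$: no pulse of a Poisson synapse is within $\ell$ of a pulse of a planted synapse.
\end{itemize}
Their intersection is contained in $\mathcal C_{q+1}$. The probability $\mathbf P(E_1)$ does not depend on the planted labels, and $Z_q(R)\leq\mathbf P(E_1)$.

Given the planted synapses, $E_1$, $E_2$ and $E_3$ are preserved by the removal of Poisson points. The planted synapses have at most $CTW(R')$ pulses, and Poisson pulses have mean density at most $K\bar x$. So $E_3$ fails with conditional probability at most $CTW(R')K\ell\leq CTL\beta W(R')$. The Harris inequality gives
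\begin{equation}\label{eq:harris}
\frac{Z_{q+1}(R')}{Z_q(R)}\geq\mathbf P(E_2)\,\mathbf P_{R'}(E_0)\,\big(1-CTL\beta W(R')\big)_+ .
\end{equation}

Let $g(\lambda)$ be the probability of $E_2$ when the intensity is $\lambda K\pi$. By the perturbation formula, $-g'(\lambda)$ is at most the integral against $K\pi(\dd e)$ of
\[
\E\big[\1_{E_2}(\omega_\lambda)\ \#\{\text{meetings of }\omega_\lambda+\delta_e\text{ dated in }I_q\text{ that use }e\}\big].
\]
Apply the Mecke formula to the other $k-1$ synapses of the meeting. Adding them can only decrease $\1_{E_2}$, so $-g'(\lambda)\leq k\lambda^{k-1}|\Lambda_q|\,g(\lambda)$. Since $g(0)=1$, we obtain $\mathbf P(E_2)\geq e^{-|\Lambda_q|}$.

If $E_0$ fails, there are two pulses at distance less than $\ell$, from distinct planted synapses, of one of three kinds.

\emph{Two echoes.} Let the synapses be planted at $a$ and $a'$, in labels with dates $t$ and $t'$. They are independent. By \eqref{eq:echo} and admissibility, the probability is at most
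\[
\frac{C}{X(t)X(t')}\,(\Delta_q\otimes\Delta_q)\big\{(y,y'):|a+y-a'-y'|<\ell\big\}\leq\frac{CL\|\Delta_q\|_\eps^2}{X(t)X(t')} .
\]
For the last bound, cut $\R$ into bins of length $\eps$. The difference between the bin indices of $y$ and $y'$ takes at most $2L+3$ values, and the Cauchy--Schwarz inequality applies to each value. The sum over all pairs of synapses is at most $CL\|\Delta_q\|_\eps^2W(R')^2$.

\emph{An echo and a planted pulse.} Their labels are distinct, because an echo is at distance more than $\tau>2\ell$ from its own planted pulse. Let $t\geq t'$ be the two dates, with $t\in I_{q'}$. All the pulses involved arrive before $q'+2$, so \eqref{eq:echo} applies with $\Delta_{q'}$. The echo is displaced from its own planted pulse by $\pm(t-t')$, up to an error $2\ell$. As $\Delta_{q'}$ is symmetric and $X\leq\bar x$, the total probability is at most $C\Gamma(R')$.

\emph{Two planted pulses with distinct labels.} Then $|t-t'|\leq2\ell$, and the term $\delta_0$ gives $\Gamma(R')\geq\bar x^{-2}$.

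Therefore $1-\mathbf P_{R'}(E_0)\leq CL\|\Delta_q\|_\eps^2W(R')^2+C\Gamma(R')$, and \eqref{eq:harris} concludes the proof.
\end{proof}

\subsection{Reading the spikes from the labels}

For a label $z$, let $Y(z)=\sum_{l=1}^ke^{-(a_1-a_l)/\eps}$. Put $\eta=2k\beta$ and $\theta_1=(\theta_0+k-1)/2$. For small $\beta$ we have $k-1+\eta<\theta_1\leq\theta_0-\eta$.

Given an age at time $q$ and a finite set $o\subset\mathcal Z_q$ with distinct dates, define an \emph{ideal train} on $I_q$ as follows. Go through the labels by increasing date, and put a spike at $t=t(z)$ when $Y(z)\geq\Theta(S_{t-},X(t))$, where $S$ is the age of the train being built. We call $o$ \emph{ambiguous} if, during this construction, some label satisfies
\[
\Theta(S_{t-},X(t))-\eta\leq Y(z)<\Theta(S_{t-},X(t)).
\]

\begin{lem}\label{lem:read}
(a) Suppose that the synapses of a neuron are clean at time $q+1$, and that the set $o$ of labels dated in $I_q$ is not ambiguous. Then the spike train given by \eqref{eq:V}--\eqref{eq:rule} on $I_q$ is the ideal train.

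(b) A set $o$ with law $\Poi_{\widetilde\Lambda_q}$ is ambiguous with probability at most $C\beta$. From $o$ and independent randomness, one can construct a Poisson process $\Pi$ of intensity $1$ on $I_q\times\R_+$ whose thinning with rate $p(S_{t-},X(t))$ is a.s.\ the ideal train.
\end{lem}

\begin{proof}
(a) Among $k+1$ pulses of diameter less than $\ell$, there are two meetings that share a synapse. So every half-open interval of length $\ell$ before $q+1$ contains at most $k$ pulses. At a pulse time $t\in I_q$, the pulses received up to $t-\ell$ thus contribute at most $k\sum_{l\geq1}e^{-lL}\leq\eta$ to the voltage. If $t$ is not the date of a meeting, then $V(t)\leq k-1+\eta<\theta_0$ and there is no spike. If $t=t(z)$ and $S_{t-}>\tau$, the $k$ pulses came after the last reset, so $Y(z)\leq V(t)\leq Y(z)+\eta$. If $S_{t-}\leq\tau$, neither train has a spike at $t$. The claim follows by induction on the labels.

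(b) When $Y(z)\geq\theta_1$, each term of $Y(z)$ is at least $\theta_1-k+1>e^{-L}$, so the constraint $a_k>a_1-\ell$ is automatic. Hence for $\theta\geq\theta_1$,
\[
\widetilde\Lambda_q\big(t(z)\in\dd t,\ Y(z)\geq\theta\big)=\gamma X(t)^kG(\theta)\,\dd t .
\]
The age $S_{t-}$ is predictable, and $G$ is Lipschitz on $[\theta_1,\infty)$. By the compensation formula, the expected number of labels that make $o$ ambiguous is at most $C\eta$.

Send each label with $Y(z)\geq\theta_1$ to the point $(t,y)=\big(t(z),\gamma X(t(z))^kG(Y(z))\big)$. These points form a Poisson process of intensity $1$ on $\{y\leq\gamma X(t)^kG(\theta_1)\}$. Complete it by an independent Poisson process on the rest of $I_q\times\R_+$. The added points lie above the rate $p$. For the other points, $Y(z)\geq\Theta(S_{t-},X(t))$ is a.s.\ equivalent to $y\leq p(S_{t-},X(t))$.
\end{proof}

\subsection{Exploration of the network}\label{sec:explo}

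We now return to the spike trains produced by the network. We construct by induction the filtration $\cG_q$, a decreasing sequence of sets $H_q$ of \emph{hidden} neurons, and increasing sets of labels $R^i_q$, with the following property.

\hyp{\mathcal P_q}{The spikes up to time $q$, the set $H_q$, all the $R^i_q$, and the $\Xi^i$ for $i\notin H_q$ are $\cG_q$-measurable. Given $\cG_q$, the $\Xi^i$ for $i\in H_q$ are independent with laws $\mathbf Q_{q,R^i_q}$, and the labels in these $R^i_q$ are admissible.}

\noindent We start with $\cG_0$ trivial, $H_0=\{1,\dots,n\}$ and $R^i_0=\emptyset$. If $q\notin\cQ$, there is no pulse in $I_q$ and nothing is changed. If $q\in\cQ$, we condition on $\cG_q$. This fixes all the spikes that enter Lemmas \ref{lem:update}--\ref{lem:read}. Then we proceed in three steps, with new independent auxiliary variables for each neuron.
\begin{enumerate}
\item For $i\in H_q$, let $O^i$ be the variable of Lemma \ref{lem:update} computed from $\Xi^i$. Using only $O^i$ and an auxiliary variable, construct $\widetilde O^i$ with law $\Poi_{\widetilde\Lambda_q}$, maximally coupled with $O^i$. For $i\notin H_q$, draw $\widetilde O^i$ with this law from an auxiliary variable alone.
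\item For every $i$, set $R^i_{q+1}=R^i_q\cup\widetilde O^i$. Construct $\Pi^i$ on $I_q\times\R_+$ from $\widetilde O^i$ as in Lemma \ref{lem:read}(b).
\item Let $H_{q+1}$ be the set of $i\in H_q$ such that $O^i=\widetilde O^i$, all labels of $\widetilde O^i$ are admissible, and $\widetilde O^i$ is not ambiguous for the age $S^i_q$. Let $\cG_{q+1}$ be generated by $\cG_q$, the $O^i$, the auxiliary variables, and the $\Xi^i$ for $i\notin H_{q+1}$.
\end{enumerate}

Let us check $(\mathcal P_{q+1})$. Given $\cG_q$, each $O^i$ is a function of $\Xi^i$ alone. So the $\Xi^i$, $i\in H_q$, remain independent after conditioning on all the $O^i$ and the auxiliary variables. By Lemma \ref{lem:update}, those with $O^i\neq\dagger$ have laws $\mathbf Q_{q+1,R^i_q\cup O^i}$, which do not involve the spikes after time $q$. The set $H_{q+1}$ is known at this stage, so revealing the other $\Xi^i$ does not change these laws.

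For $i\in H_{q+1}$, the spikes in $I_q$ are those of the ideal train, by Lemma \ref{lem:read}(a). For $i\notin H_{q+1}$, they are determined by $\Xi^i$ and the spikes up to time $q$. In both cases they are $\cG_{q+1}$-measurable. This proves $(\mathcal P_{q+1})$.

Given $\cG_q$, the restrictions of the $\Pi^i$ to $I_q\times\R_+$ are independent Poisson processes of intensity $1$, and they are $\cG_{q+1}$-measurable. This proves point (i) of Theorem \ref{thm:main}. By Lemma \ref{lem:read}, the neurons of $H_q$ satisfy \eqref{eq:thin} up to time $q$. Denoting by $H_\infty$ and $R^i_\infty$ the final values, it remains to bound $\P(i\notin H_\infty)$.

\subsection{End of the proof of Theorem \ref{thm:main}}

Fix $i$, and write $W=W(R^i_\infty)$ and $\Gamma=\Gamma(R^i_\infty)$.

\paragraph{One step.} On $\{i\in H_q\}$ and given $\cG_q$, the total variation distance between the law of $O^i$ and $\Poi_{\Lambda_q}$ is $\int(1-f)_+\,\dd\Poi_{\Lambda_q}$. By \eqref{eq:tilde}, the distance between $\Poi_{\Lambda_q}$ and $\Poi_{\widetilde\Lambda_q}$ is at most $C\beta$, and so is the probability of a label that is not admissible. We bound $(1-f)_+$ by $1$ in the presence of such a label, and by the minimum of $1$ and the bound of Lemma \ref{lem:lower} otherwise. The functions $W(\cdot)$ and $\Gamma(\cdot)$ increase with the set of labels. Together with Lemma \ref{lem:read}(b), this gives on $\{i\in H_q\}$
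\begin{equation}\label{eq:step}
\P(i\notin H_{q+1}\mid\cG_q)\leq C\,\E\big[\beta+TL\beta W+L\|\Delta_q\|_\eps^2W^2+\Gamma\,\big|\,\cG_q\big].
\end{equation}

\paragraph{Moments.} Since $k\geq2$, the integrals of $X(t(z))^{-1}$ and $X(t(z))^{-2}$ against $\widetilde\Lambda_q$ are at most $CL^{k-1}$. The contribution of one interval $I_q$ to $W$ thus has second moment at most $CL^{2k-2}$. By the Minkowski inequality,
\begin{equation}\label{eq:W}
\E W^2\leq CT^2L^{2k-2}.
\end{equation}
For any $t'$, the Fubini theorem gives
\[
\int\frac{(\Delta_q+\delta_0)\big([t(z)-t'-2\ell,\,t(z)-t'+2\ell]\big)}{X(t(z))}\,\widetilde\Lambda_q(\dd z)\leq CL^{k-1}\ell\,T .
\]
Consider the pairs in $\Gamma$ whose later date is in $I_q$. Condition on $\cG_q$, for which $\Delta_q$ is measurable, and apply the Mecke formula to the later label. The expected contribution of these pairs is at most $CL^{k-1}\ell T\,\E W$. Summing over $q$,
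\begin{equation}\label{eq:Gamma}
\E\Gamma\leq CT^3L^{2k-1}\eps\leq C\beta ,
\end{equation}
because $\eps\leq C\beta^2$ and $T\leq\beta^{-1/20}$.

\paragraph{Stopping.} Let $q_*$ be the first $q\in\cQ$ such that $\|\Delta_q\|_\eps>\beta^{1/3}$, and $q_*=\infty$ if there is none. It is a stopping time. Sum \eqref{eq:step} over $q<q_*$ and use \eqref{eq:W}--\eqref{eq:Gamma}. For every $i$ we get
\begin{equation}\label{eq:stopped}
\P(i\notin H_{q_*})\leq CT^3L^{2k}\beta^{2/3}.
\end{equation}

It remains to show that $q_*$ is infinite with high probability. Let
\[
\widehat N^j=(N^j_-\cap\cT^-)\cup\{t:\ (t,y)\in\Pi^j\text{ for some }y\leq\bar p\},
\]
and let $\widehat\Delta$ be the autocorrelogram of these sets, which are independent. The measure $\E\widehat\Delta-\Delta_-$ has mass at most $CT^2$ and a density bounded by $CT$. Therefore
\begin{equation}\label{eq:var}
\E\|\widehat\Delta\|_\eps^2\leq\|\E\widehat\Delta\|_\eps^2+\frac1{n^2}\sum_{j=1}^n\E\big[(\#\widehat N^j)^4\big]
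\leq2\|\Delta_-\|_\eps^2+CT^3\eps+\frac{CT^4}n\leq CT^4\beta .
\end{equation}
On $\{q_*<\infty\}$, the spikes of a neuron $j\in H_{q_*}$ that enter $\Delta_{q_*}$ belong to $\widehat N^j$. Each other neuron contributes a mass at most $CT^2/n$. Hence
\[
\beta^{1/3}<\|\Delta_{q_*}\|_\eps\leq\|\widehat\Delta\|_\eps+CT^2\,\frac{n-\#H_{q_*}}n .
\]
The Markov inequality, with \eqref{eq:var} and \eqref{eq:stopped}, yields
\[
\P(q_*<\infty)\leq CT^4\beta^{1/3}+CT^5L^{2k}\beta^{1/3}.
\]
Finally, $\P(i\in B)\leq\P(i\notin H_{q_*})+\P(q_*<\infty)\leq CT^5L^{2k}\beta^{1/3}\leq CT^5\beta^{1/4}$. \qed

\section{Proofs linked with the limit equation and the examples}\label{app:pde}

\subsection{A coupling estimate}

Once Theorem \ref{thm:main} is known, we can use the coupling method of Sznitman \cite{Szn}, as was done for Hawkes processes in \cite{DFH,Che}. Constants may now also depend on $C_p$ and, under $(\mathcal A_p^{mon})$, on $\|u^{in}\|_\infty$. We treat two situations together.
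\begin{itemize}
\item[(I)] Under the assumptions of Theorem \ref{thm:pps}, we apply Theorem \ref{thm:main} conditionally on the initial trains. The $\Pi^i$ are then independent of these trains. We set $t_0=0$ and $\U=\U^{in}$.
\item[(II)] Under $(\mathcal A_p^{Lip})$, with deterministic initial trains, we take an integer $t_0\leq T$ and set $\U=\U_n(t_0)$.
\end{itemize}
Let $u$ and $X$ denote the solution of (PPS) started from $\U$ at time $t_0$. Let $\bar N^i$ coincide with $N^i$ up to $t_0$, and be obtained afterwards by thinning $\Pi^i$ with rate $p(\bar S^i_{t-},X(t))$. Let $\kappa(t)$ be the fraction of neurons for which $N^i$ and $\bar N^i$ differ on $(t_0,t]$.

\begin{lem}\label{lem:szn}
In both situations, for $t_0\leq t\leq T$,
\[
\E\kappa(t)+\E\dist\big(\U_n(t),\Phi_{t-t_0}\U\big)\leq Ce^{C(t-t_0)}\Big(\frac{\E\#B}n+\frac1{\sqrt n}\Big).
\]
\end{lem}

\begin{proof}
Let $\bar\U_n(t)$ be the average state of the $\bar N^i$, and let $\zeta(t)=\dist(\bar\U_n(t),\Phi_{t-t_0}\U)$. The $\bar N^i$ are independent and $\bar\U_n(t)$ has mean $\Phi_{t-t_0}\U$; in (II), both statements hold given $\cG_{t_0}$.

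For $n$ independent real variables, symmetrization and the Doob inequality bound the expected supremum over intervals of the centred empirical measure by $C/\sqrt n$. We apply this to the ages and to the $l$-th spikes in $(t-\bar d,t]$, for each $l\leq1+\bar d/\tau$. Thus $\E\zeta(t)\leq C/\sqrt n$. Since $h$ has bounded variation,
\begin{equation}\label{eq:Xdiff}
|X_n(t)-X(t)|\leq C\dist\big(\U_n(t),\Phi_{t-t_0}\U\big)\leq C\big(\kappa(t)+\zeta(t)\big).
\end{equation}

For $i\notin B$, the first difference between $N^i$ and $\bar N^i$ comes from a point $(v,y)$ of $\Pi^i$ with $y$ between $p(\bar S^i_{v-},X_n(v))$ and $p(\bar S^i_{v-},X(v))$. On $I_q$, the function $X_n$ is $\cG_q$-measurable. By Theorem \ref{thm:main}(i), the compensation formula applies and gives
\[
\E\kappa(t)\leq\frac{\E\#B}n+\int_{t_0}^t\E\Big[\frac1n\sum_{i=1}^n\big|p(\bar S^i_v,X_n(v))-p(\bar S^i_v,X(v))\big|\Big]\dd v .
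\]
Under $(\mathcal A_p^{Lip})$, the average is at most $C|X_n(v)-X(v)|$. Under $(\mathcal A_p^{mon})$, the function $|p(\cdot,X_n(v))-p(\cdot,X(v))|$ has variation at most $2\bar p$. Its average thus differs from its integral against $u(v,\cdot)$ by at most $C\zeta(v)$. The density of $u(v,\cdot)$ is bounded by $\max(\|u^{in}\|_\infty,\bar p)$, so this integral is at most $C|X_n(v)-X(v)|$. We conclude by \eqref{eq:Xdiff} and the Gr\"onwall lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:pps}}

As in \eqref{eq:var}, $(\mathcal A_{in})$ gives $\E\|\Delta_-\|_\eps^2\leq C(M\eps+1/n)$. So $\E\beta\leq C\beta_M$, and $\E\#B/n\leq CT^5\beta_M^{1/4}$ by the Jensen inequality. The first claim follows from Lemma \ref{lem:szn}.

Choose $n_0$ distinct neurons uniformly at random. Their trains $N^i$ and $\bar N^i$ all agree up to time $T$, except with probability at most $n_0\E\kappa(T)$. The $N^i$ are exchangeable, and the $\bar N^i$ are i.i.d.\ copies of \eqref{eq:limit}. This proves the second claim. \qed

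\subsection{Proof of Corollary \ref{cor:quenched}}

Run two trials on the same $\Xi$, with independent initial conditions. Each trial depends on an initial train only through its last point and its points in $[-\bar d,0]$. Given these points, the two trials form one protocol of length $2T$, once the second is shifted by a large enough integer.

The measure $\Delta_-$ of this protocol is the sum of the two autocorrelograms and of two translated cross terms, made of the differences between the initial spikes of one neuron in the two trials. Before translation, each cross term is an average of $n$ independent measures of bounded mass, and its mean has a density at most $CM$. A translation changes $\|\cdot\|_\eps$ by at most a factor $2$. So again $\E\beta\leq C\beta_M$.

By Theorem \ref{thm:main}, the Poisson processes used in the two trials are independent of each other and of the initial conditions. Hence the $2n$ trains $\bar N^i$ of the two trials are i.i.d. By the previous proof, the $2n_0$ trains of the first $n_0$ neurons are within total variation distance $Cn_0\beta_M^{1/4}$ of $2n_0$ independent copies of \eqref{eq:limit}.

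Let $F_1$ and $F_2$ be the values of $F$ in the two trials, and let $\bar F=\E F(\bar N^1,\dots,\bar N^{n_0})$. Given $\Xi$, the variables $F_1$ and $F_2$ are i.i.d. Therefore
\[
\E\big[(\E[F_1\mid\Xi]-\bar F)^2\big]=\E\big[(F_1-\bar F)(F_2-\bar F)\big]\leq Cn_0\beta_M^{1/4},
\]
which is the claim. \qed

\subsection{Proof of Theorem \ref{thm:long}}

Choose an integer $T_0\geq1$ such that $\dist(\Phi_t\U,\mathcal K)\leq\rho/2$ whenever $t\geq T_0$ and $\dist(\U,\mathcal K)\leq\rho_0$. We use Lemma \ref{lem:szn} in situation (II), the Markov inequality and a union bound. With probability at least $1-CT^6\beta^{1/4}$,
\[
\dist\big(\U_n(t_0+t),\Phi_t\U_n(t_0)\big)\leq\rho/2
\]
for all non-negative integers $t_0,t$ with $t\leq2T_0$ and $t_0+t\leq T$. On this event, $\dist(\U_n(t_0),\mathcal K)\leq\rho_0$ implies $\dist(\U_n(t_0+t),\mathcal K)\leq\rho$ for those $t$ that are at least $T_0$. We conclude by induction on $t_0=0,T_0,2T_0,\dots$ \qed

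\subsection{Proof of Proposition \ref{prop:AI}}

A train has at most one spike in $[t-\tau,t)$. So (PPS) gives
\begin{equation}\label{eq:volterra}
m(t)=\lambda_*\big(X(t)/m_*\big)^k\Big(1-\E\,\#\big(\bar N\cap[t-\tau,t)\big)\Big).
\end{equation}
Suppose that $\dist(\U^{in},\U_*)\leq\rho_0$, and let $\mu=m-m_*$. Then $|\mu(t)|\leq C\rho_0+C\int_0^t|\mu|$, hence $|\mu|\leq C\rho_0$ on $[0,\bar d]$. Expanding \eqref{eq:volterra} around $m_*=\lambda_*(1-\tau m_*)$, we obtain for $t>0$
\[
\mu(t)=\int_0^tb(t-v)\mu(v)\,\dd v+F(t),\qquad b=kh-\lambda_*\1_{[0,\tau]}.
\]
Here $|F|\leq C\rho_0$ on $[0,\bar d]$, and $|F(t)|\leq C\sup_{[t-\bar d,t]}|\mu|^2$ for $t>\bar d$.

In terms of Laplace transforms,
\[
1-\hat b(z)=\psi(\tau z)-k\hat h(z),\qquad\psi(w)=1+c\,\frac{1-e^{-w}}w .
\]
The function $\psi$ has no zero on $\{\mathrm{Re}\,w\geq0\}$, since $|w+c|>c\geq|ce^{-w}|$ there for $w\neq0$. It tends to $1$ at infinity, and $\psi(0)=1+c>k$. So there are $c_0,w_0>0$ such that, on this half-plane, $|\psi|\geq c_0$ everywhere and $|\psi(w)|>k$ for $|w|\leq w_0$. On the same half-plane, $|\hat h(z)|\leq\min(1,\|h'\|_1/|z|)$. If $\tau<c_0w_0/(k\|h'\|_1)$, it follows that $1-\hat b$ has no zero on $\{\mathrm{Re}\,z\geq0\}$.

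The function $\hat b$ is entire and tends to $0$ at infinity in $\{\mathrm{Re}\,z\geq-1\}$. So $1-\hat b$ has no zero on $\{\mathrm{Re}\,z\geq-\alpha\}$, for some $\alpha>0$. The Paley--Wiener theorem \cite[Chapter 2, Theorem 4.1]{GLS} states that an integrable kernel has an integrable resolvent if its Laplace transform avoids the value $1$ on $\{\mathrm{Re}\,z\geq0\}$. We apply it to $e^{\alpha t}b(t)$. Then $\mu^*(t)=\sup_{v\leq t}e^{\alpha v}|\mu(v)|$ satisfies
\[
\mu^*(t)\leq C\rho_0+C\mu^*(t)^2 .
\]
Since $\mu$ is continuous after time $\bar d$, this implies $\mu^*\leq2C\rho_0$ at all times when $\rho_0$ is small.

Hence $m(t)$ and $X(t)$ tend to $m_*$, uniformly in the initial state. For $s<t$, the density of $u(t,\cdot)$ at $s$ is
\[
m(t-s)\exp\Big(-\int_0^sp\big(v,X(t-s+v)\big)\dd v\Big).
\]
It converges to the stationary density, uniformly in the initial state and in $s$ bounded. Both laws have mass one, so the convergence holds in total variation. Thus $\{\U_*\}$ attracts its $\rho_0$-neighbourhood.

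The renewal initial condition satisfies $(\mathcal A_{in})$ with a constant $M$, so $T^6\E\beta^{1/4}\to0$. Fix $\rho\leq\rho_0$. We use Theorem \ref{thm:pps} up to time $T_0$, and Theorem \ref{thm:long} conditionally on the initial trains afterwards. With probability tending to one, $\dist(\U_n(q),\U_*)\leq\rho$ for all integers $q\leq T$. This implies $|X_n-m_*|\leq C\rho$ on $[0,T]$, and $\rho$ is arbitrary. The last claim is Theorem \ref{thm:main}. \qed

\subsection{Proof of Proposition \ref{prop:any}}

Let $x_0=\min_{[0,T]}X>0$, and choose $\gamma$ such that $\gamma x_0^kG(\theta_0)\geq\sup p_0$. The function $G$ is a bijection from $[\theta_0,k]$ onto $[0,G(\theta_0)]$. For $s>\tau$, set
\[
\Theta(s,x)=G^{-1}\Big(\frac{p_0(s,x)}{\gamma\max(x,x_0)^k}\Big),
\]
and set $\Theta=+\infty$ for $s\leq\tau$. Then $(\mathcal A_\Theta)$ holds, and \eqref{eq:p} becomes $p(s,x)=p_0(s,x)\min(1,x/x_0)^k$. This rate satisfies the same regularity assumption as $p_0$. It coincides with $p_0$ for $x\geq x_0$, so the two rates give the same solution on $[0,T]$. Theorem \ref{thm:pps} applies. \qed

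\begin{thebibliography}{99}

\bibitem{Abe} M. Abeles, Role of the cortical neuron: integrator or coincidence detector?, \emph{Israel J. Med. Sci.} 18 (1982), 83--92.

\bibitem{Bru} N. Brunel, Dynamics of sparsely connected networks of excitatory and inhibitory spiking neurons, \emph{J. Comput. Neurosci.} 8 (2000), 183--208.

\bibitem{Ces} B. Cessac, A discrete time neural network model with spiking neurons: rigorous results on the spontaneous dynamics, \emph{J. Math. Biol.} 56 (2008), 311--345.

\bibitem{Che} J. Chevallier, Mean-field limit of generalized Hawkes processes, \emph{Stochastic Process. Appl.} 127 (2017), 3870--3912.

\bibitem{CCDR} J. Chevallier, M. J. C\'aceres, M. Doumic and P. Reynaud-Bouret, Microscopic approach of a time elapsed neural model, \emph{Math. Models Methods Appl. Sci.} 25 (2015), 2669--2719; arXiv:1506.02361.

\bibitem{DFH} S. Delattre, N. Fournier and M. Hoffmann, Hawkes processes on large networks, \emph{Ann. Appl. Probab.} 26 (2016), 216--261.

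\bibitem{DHM} Y. Deng, Z. Hani and X. Ma, Long time derivation of the Boltzmann equation from hard sphere dynamics, arXiv:2408.07818.

\bibitem{Gew} M.-O. Gewaltig, Self-sustained activity, bursts, and variability in recurrent networks, arXiv:1311.1345.

\bibitem{GLS} G. Gripenberg, S.-O. Londen and O. Staffans, \emph{Volterra Integral and Functional Equations}, Cambridge University Press, 1990.

\bibitem{Izh} E. M. Izhikevich, Polychronization: computation with spikes, \emph{Neural Comput.} 18 (2006), 245--282.

\bibitem{JMT} S. Jahnke, R.-M. Memmesheimer and M. Timme, Stable irregular dynamics in complex neural networks, \emph{Phys. Rev. Lett.} 100 (2008), 048102.

\bibitem{JLR} S. Janson, T. \L uczak and A. Ruci\'nski, \emph{Random Graphs}, Wiley, 2000.

\bibitem{Lan} O. E. Lanford, Time evolution of large classical systems, in \emph{Dynamical Systems, Theory and Applications}, Lecture Notes in Physics 38, Springer, 1975, 1--111.

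\bibitem{LP} G. Last and M. Penrose, \emph{Lectures on the Poisson Process}, Cambridge University Press, 2017.

\bibitem{LT} C. Lutsko and B. T\'oth, Invariance principle for the random Lorentz gas: beyond the Boltzmann--Grad limit, \emph{Comm. Math. Phys.} 379 (2020), 589--632.

\bibitem{Oga} Y. Ogata, On Lewis' simulation method for point processes, \emph{IEEE Trans. Inform. Theory} 27 (1981), 23--31.

\bibitem{OS} T. Omi and S. Shinomoto, Reverberating activity in a neural network with distributed signal transmission delays, \emph{Phys. Rev. E} 76 (2007), 051908.

\bibitem{PPS1} K. Pakdaman, B. Perthame and D. Salort, Dynamics of a structured neuron population, \emph{Nonlinearity} 23 (2010), 55--75.

\bibitem{PPS2} K. Pakdaman, B. Perthame and D. Salort, Relaxation and self-sustained oscillations in the time elapsed neuron network model, \emph{SIAM J. Appl. Math.} 73 (2013), 1260--1279.

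\bibitem{PPCV} J. Pham, K. Pakdaman, J. Champagnat and J.-F. Vibert, Activity in sparsely connected excitatory neural networks: effect of connectivity, \emph{Neural Networks} 11 (1998), 415--434.

\bibitem{Qui} C. Qui\~ninao, A microscopic spiking neuronal network for the age-structured model, \emph{Acta Appl. Math.} 146 (2016), 29--55.

\bibitem{RDL} M. B. Raad, S. Ditlevsen and E. L\"ocherbach, Stability and mean-field limits of age dependent Hawkes processes, \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 56 (2020), 1958--1990.

\bibitem{Sch} V. Schmutz, Mean-field limit of age and leaky memory dependent Hawkes processes, \emph{Stochastic Process. Appl.} 149 (2022), 39--59.

\bibitem{SK} W. R. Softky and C. Koch, The highly irregular firing of cortical cells is inconsistent with temporal integration of random EPSPs, \emph{J. Neurosci.} 13 (1993), 334--350.

\bibitem{Szn} A.-S. Sznitman, Topics in propagation of chaos, in \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIX}, Lecture Notes in Mathematics 1464, Springer, 1991, 165--251.

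\bibitem{vVS} C. van Vreeswijk and H. Sompolinsky, Chaos in neuronal networks with balanced excitatory and inhibitory activity, \emph{Science} 274 (1996), 1724--1726.

\end{thebibliography}

\end{document}
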